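\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Question}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\RC{\operatorname{RandomCount}}
\def\OPT{\operatorname{OPT}}
\def\Bin{\operatorname{Bin}}
\newcommand{\ind}[1]{{\bf 1}\{#1\}}

\begin{document}

\title{Online Ranking: One Algorithm with Minimax Regret for All Position Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At each of $T$ steps, an online ranking system orders $n$ items, is shown a set of at most $k$ chosen items, and pays $z(i)$ for a chosen item that it placed in position $i$. Ailon (2013) obtained expected regret $O(n^{3/2}\sqrt{kT})$ for linear $z$, in time $O(n\log n)$ per step, and asked for the minimax regret under other nondecreasing weights.

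We determine the minimax regret up to a universal constant factor for every nondecreasing $z$ and all $n$, $k$ and $T$. A single algorithm attains it in all cases at once. It is not told $z$, $k$ or $T$, and it updates its ranking in time $O(k\log n)$. For linear $z$ we also strengthen the known first order regret bound, and we find the exact leading constant of the minimax regret when the chosen sets are unrestricted.
\end{abstract}

\section{Introduction}

A search engine or a recommender shows an ordered list to each user and learns from the entries that the user selects. A selection far down the list is a sign of a poor ranking, but how poor depends on the application. The cost may be the number of entries scanned. It may depend only on whether the item was on the first page, or it may follow a discount curve such as reciprocal rank or DCG \cite{JK}. Often one list is judged by several of these measures.

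Ailon \cite{Ailon13} studied this situation as a repeated game over a set $V$ of $n$ items. At step $t$ the system commits to a ranking, and nature then reveals a set $U_t\subseteq V$ of at most $k$ chosen items. A chosen item in position $i$ costs $z(i)$, for a nondecreasing function $z$. The regret is the expected total cost over $T$ steps, less the cost of the best fixed ranking.

The main theorem of \cite{Ailon13} treats $z(i)=i$. Given $k$ and a horizon $T\ge (n/k)\log 2$, it provides regret $n^{3/2}\sqrt{kT\log 2}$ in time $O(n\log n)$ per step. The paper closes by asking for the minimax regret under a general $z$. We answer this question for the feedback just described, and show that the system need not know $z$ in order to be optimal for it.

\subsection{Main Results}

Theorem~\ref{thm:main} bounds the regret of one parameter free algorithm by a constant times an explicit quantity $\rho(z,k,T)$. Theorem~\ref{thm:lower} shows that every algorithm, even one designed for the given $z$, $k$ and $T$, has worst case regret at least a constant times $\rho(z,k,T)$. Both constants are universal, and neither theorem needs $n$ or $T$ to be large. The formula for $\rho$ has three terms, because the first $k$ positions, the rest of the upper part of the list, and the lower part of the list contribute in different ways.

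For linear weights the worst case rate of \cite{Ailon13} is already optimal. Theorem~\ref{thm:linear} improves on that case in two other respects. It gives a bound in terms of the final choice counts which implies the bound $O(n\sqrt{\OPT}+n^2)$ of \cite{Ailon14}, where $\OPT$ is the optimal loss, and can be smaller by a factor of order $n$. For unrestricted sets $U_t$, it uses a second algorithm to determine the minimax regret within a factor $n/(n-1)$ at every horizon.

\subsection{Main Techniques}

The algorithm sorts the items by a score, and adds an exponential random variable to the score of an item whenever it is chosen. Every $z$ is, up to an additive constant, a nonnegative combination of step functions. For the step at position $m$, the regret is governed by the number of times an item is displaced from the first $m$ positions. Perturbing the individual observations and counting changes of leader are known ideas \cite{KV,DLN,EKW}.

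Our main step is to count displacements by the \emph{score} at which they occur, instead of by the time. Their density at score $x$ equals $1/x$ times the expected sum of at most $m$ Poisson deviations, and also $1/x$ times the expected sum of at most $n-m$ deviations of the opposite sign (Lemma~\ref{lem:density}). The first expression handles the upper part of the list and the second handles the lower part. The resulting bounds depend only on the final counts, and Hardy's inequality lets us add them over $m$ without losing a logarithm.

For the lower bound, uniformly random choices account for two of the three terms. The remaining one comes from an elimination tournament whose phase lengths are set according to $z$.

\section{Definitions and Problem Statement}\label{sec:def}

Let $|V|=n\ge2$. A ranking is a bijection $\sigma:V\to[n]$, position $1$ being the best. For nondecreasing $z:[n]\to\R$, the loss of $\sigma$ on $U\subseteq V$ is $\ell_z(\sigma,U)=\sum_{u\in U}z(\sigma(u))$. Nature fixes $U_1,\dots,U_T$ in advance, and the algorithm outputs $\sigma_t$ before it sees $U_t$. Its regret is
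\[
R_z=\E\sum_{t=1}^T\ell_z(\sigma_t,U_t)-\min_\sigma\sum_{t=1}^T\ell_z(\sigma,U_t)\ .
\]
In a \emph{$k$-choice sequence} all sets have size at most $k$. We take $1\le k\le n/2$ and return to larger sets after Theorem~\ref{thm:lower}. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal positive constants.

Let $c_t(u)$ be the number of times $u$ is chosen in the first $t$ steps, $c(u)$ its final count, and $c_{(1)}\ge\dots\ge c_{(n)}$ the sorted final counts. For $w\in\R^V$ let $H_m(w)$ be the sum of the $m$ largest coordinates of $w$.

Given a \emph{cutoff} $m\in[n-1]$, a choice is a \emph{hit} if the item is in the first $m$ positions, and a \emph{miss} otherwise. Let $R_m$ be the regret for $z(i)=\ind{i>m}$. Sorting by $c$ is optimal in hindsight for all weights. Hence, with $d_m=z(m+1)-z(m)\ge0$,
\begin{equation}\label{eq:layers}
R_z=\sum_{m=1}^{n-1}d_mR_m\ ,\qquad R_m=H_m(c)-\E[\text{number of hits}]\ .
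\end{equation}

We now define the quantity that measures the difficulty of the game. Put
\[
N=\min\{\lfloor n/2\rfloor,kT\}\ ,\quad g_i=|z(i)-z(N+1)|\ ,\quad \psi(a,b)=\min\{a,\sqrt{ab}\}\ ,
\]
so that $k\le N$, and let
\begin{equation}\label{eq:rho}
\begin{split}
\rho(z,k,T)={}&\sum_{i\le k}g_i\,\psi\Big(T,\log\frac{ek}{i}\Big)
+\Big(kT\sum_{k<i\le N}g_i^2\Big)^{1/2}\\
&+\sum_{i>N}g_i\,\psi\Big(\frac{kT}{n},\log\frac{en}{n+1-i}\Big)\ .
\end{split}
\end{equation}
The proofs use an equivalent form.

\begin{lem}\label{lem:rho}
We have $\rho(z,k,T)\asymp\rho_1+\rho_2+\rho_3$, where
\begin{gather*}
\rho_1=\sum_{m<k}d_m\,m\,\psi\Big(T,\log\frac{ek}{m}\Big)\ ,\qquad
\rho_2=\Big(kT\sum_{i\le N}g_{\max\{i,k\}}^2\Big)^{1/2},\\
\rho_3=\sum_{m>N}d_m\,(n-m)\,\psi\Big(\frac{kT}{n},\log\frac{en}{n-m}\Big)\ .
\end{gather*}
\end{lem}
\begin{proof}
For $m\le K$, the inequality $m!\ge(m/e)^m$ gives
\begin{equation}\label{eq:avg}
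\frac1m\sum_{i\le m}\log\frac{eK}{i}\le2\log\frac{eK}{m}\ .
\end{equation}
Since $\psi(a,\cdot)$ is nondecreasing and concave, it follows that
\[
\sum_{i\le m}\psi(a,\log(eK/i))\asymp m\,\psi(a,\log(eK/m))\ .
\]
For $i\le k$ we have $g_i=g_k+\sum_{i\le m<k}d_m$. Exchanging sums, the first term of (\ref{eq:rho}) has the order of $\rho_1+kg_k\sqrt T$. The second term plus $kg_k\sqrt T$ has the order of $\rho_2$. For $i>N$ we have $g_i=\sum_{N<m<i}d_m$, so the third term has the order of $\rho_3$.
\end{proof}

\section{The Algorithm and its Guarantee for Discrete Choice}\label{sec:alg}

Algorithm~\ref{alg:rc}, which we call $\RC$, receives only the set $V$. In it, each occurrence of $\xi$ is a fresh exponential random variable of mean $1$. Drawing one, like adding or comparing two reals, takes unit time.

\begin{algorithm}[t]
\caption{Algorithm $\RC(V)$}\label{alg:rc}
\begin{algorithmic}[1]
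\STATE set $w(u)=-\xi$ for each $u\in V$
\FOR{$t=1,2,\dots$}
\STATE let $\sigma_t$ rank $V$ in decreasing order of $w$
\STATE observe $U_t$
\STATE set $w(u)=w(u)+\xi$ for each $u\in U_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. For all $n\ge2$, $1\le k\le n/2$ and $T\ge1$, on every $k$-choice sequence of length $T$, the regret of $\RC$ satisfies
\[
R_z\le C\,\rho(z,k,T)\qquad\text{for every nondecreasing }z\ .
\]
After $O(n\log n)$ preprocessing, the ranking is updated in time $O(k\log n)$ per step, and its first $p$ entries can be listed in time $O(p+\log n)$.
\end{thm}

Section~\ref{sec:upper} contains the proof. When $kT\ge n\log(en)$ we have $N=\lfloor n/2\rfloor$, and every $\psi$ in (\ref{eq:rho}) equals its square root branch. Evaluating the sums gives the following.

\begin{cor}\label{cor:examples}
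Let $kT\ge n\log(en)$. Then $\rho(z,k,T)$ has the order shown below, and $\RC$ meets all these regret bounds in the same run.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
measure & $z(i)$ & order of $\rho$\\ \hline
position & $i$ & $n^{3/2}\sqrt{kT}$\\
DCG & $-1/\log_2(i+1)$ & $\sqrt{nkT}/\log^2n$\\
square root discount & $-1/\sqrt i$ & $\sqrt{kT\log(n/k)}$\\
reciprocal rank & $-1/i$ & $\sqrt T\log^{3/2}(ek)$\\
cutoff $m\le k$ & $\ind{i>m}$ & $m\sqrt{T\log(ek/m)}$\\
cutoff $k\le m\le n/2$ & $\ind{i>m}$ & $\sqrt{mkT}$\\
cutoff $m=n-r>n/2$ & $\ind{i>m}$ & $r\sqrt{(kT/n)\log(en/r)}$
\end{tabular}
\end{center}
\end{cor}

The next theorem, proved in Section~\ref{sec:lower}, shows that none of these orders can be improved.

\begin{thm}\label{thm:lower}
There is a universal constant $C'>0$ such that for all $n\ge2$, $1\le k\le n/2$, $T\ge1$, every nondecreasing $z$ and every algorithm, some $k$-choice sequence of length $T$ has $R_z\ge\rho(z,k,T)/C'$.
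\end{thm}

The proof of Theorem~\ref{thm:main} uses only that $\max_uc(u)\le T$ and $\sum_uc(u)\le kT$. Unrestricted sets satisfy this with $\lfloor n/2\rfloor$ and $3T$ in place of $k$ and $T$. Hence for $k>n/2$ the minimax regret has the order of $\rho(z,\lfloor n/2\rfloor,T)$, and $\RC$ attains it.

If nature may react to earlier rankings, the algorithm can redraw all scores at each step from their law given the counts, at the price of sorting again. The sum of its conditional expected losses along a realized sequence is then the expected loss of $\RC$ on that fixed sequence, so the regret bound is unchanged.

For linear weights we have more precise statements, proved in Section~\ref{sec:linear}. Let $\kappa_j=\binom{2j}{j}4^{-j}$ and $\OPT=\sum_i(i-1)c_{(i)}$.

\begin{thm}\label{thm:linear}
Let $z(i)=i$.
\begin{itemize}
\item[(a)] On every sequence, $\RC$ satisfies
\[
R_z\le\sum_{i=1}^n(i-1)\sqrt{1+4c_{(i)}/\pi}\le\binom n2+n\sqrt{2\OPT/\pi}\ .
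\]
On $k$-choice sequences, $R_z\le\binom n2\sqrt{1+4kT/(\pi n)}$.
\item[(b)] Let the sets $U_t$ be unrestricted and $T$ be known. The minimax regret lies between $\frac{n(n-1)}4T\kappa_T$ and $\frac{n^2}4T\kappa_T\le\frac{n^2}{4}\sqrt{T/\pi}$. The upper bound is achieved by ranking at step $t$ in decreasing order of $c_{t-1}(u)+B_u$, with independent $B_u\sim\Bin(T-t,1/2)$ and ties broken uniformly at random.
\end{itemize}
\end{thm}

\section{Comparison With Previous Work}\label{sec:compare}

The closest work is \cite{Ailon13}. Besides the theorem for linear weights, it announces the upper bound $O(n^{d+1/2}\sqrt{kT})$ for polynomial weights of constant degree $d$ with nonnegative coefficients, which is a case of Theorem~\ref{thm:main}. Its analysis splits the loss over small subsets of items, and it leaves weights such as DCG open. The last bound of Theorem~\ref{thm:linear}(a) is below $n^{3/2}\sqrt{kT\log2}$ on the whole range $kT\ge n\log2$, although our algorithm is not tuned.

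The later paper \cite{Ailon14} gives regret $O(n\sqrt{\OPT}+n^2)$ for linear weights. If two items share $T\ge n^4$ single choices equally, that bound has order $n\sqrt T$, while Theorem~\ref{thm:linear}(a) gives $O(\sqrt T)$.

\subsection{A Direct Online Linear Optimization View}

For a known $z$, our game is linear optimization over the convex hull of the permutations of the vector $z$. For $z$ with values in $[0,1]$, the algorithm of Helmbold and Warmuth \cite{HW} gives $O(\sqrt{nkT\log n}+n\log n)$. Projection and decomposition procedures for such polytopes \cite{Yasutake,Suehiro,LW} make mirror descent efficient. In particular, tuned gradient descent \cite{Zinkevich} started at the center gives
\begin{equation}\label{eq:ogd}
R_z\le\Big(\frac{k(n-k)T}{n}\sum_i(z(i)-\bar z)^2\Big)^{1/2},
\end{equation}
where $\bar z$ is the mean of $z$. This has the right order in some rows of Corollary~\ref{cor:examples}, including the first two, but it can be off by a polynomial factor. It is of order $\sqrt{kT}$ both for reciprocal rank and for the cutoff $n-1$.

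For linear weights and unrestricted sets, the coefficient of $n^2\sqrt T$ is about $0.416$ in \cite{Ailon13} and $1/\sqrt{48}\approx0.1443$ in (\ref{eq:ogd}). Theorem~\ref{thm:linear}(b) shows that the optimal coefficient, as $n$ and $T$ grow, is $1/(4\sqrt\pi)\approx0.1410$. For linear weights and known $k$ and $T$, the worst case constant in (\ref{eq:ogd}) is smaller than that of Theorem~\ref{thm:linear}(a).

\paragraph{Comparison for a Single Cutoff.}
The cutoffs $m=1$ and $m=n-1$ are the experts problems with sparse gains and with sparse losses. Kwon and Perchet \cite{KP} found their long horizon rates, $\sqrt{T\log k}$ and $\sqrt{(kT/n)\log n}$, using a different algorithm for each. The asymmetry between the two ends of the list in (\ref{eq:rho}) extends their observation. A general cutoff is online caching, where the rate $\sqrt{mT}$ for $k=1$ and $m\le n/2$ is known \cite{Paschos,BBS}. Si Salem et al.\ \cite{SNI} analyze mirror descent for batches of requests, and Carra and Neglia \cite{CN} obtain logarithmic update time. These algorithms are built for one cutoff.

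Even an algorithm with optimal worst case regret at all cutoffs would not give Theorem~\ref{thm:main} through (\ref{eq:layers}) alone. For $z(i)=-1/\sqrt i$, adding the worst case bounds gives $\sqrt{kT}\log(n/k)$, while the truth is $\sqrt{kT\log(n/k)}$.

\paragraph{Comparison of Perturbation Schemes.}
$\RC$ is a form of Follow the Perturbed Leader \cite{KV}. It is closest to the random walk perturbation of Devroye et al.\ \cite{DLN} and to the dropout perturbation of van Erven et al.\ \cite{EKW}, which needs no tuning in the experts problem. Exponential weights on observations go back to the Bayesian bootstrap \cite{Rubin}. On two items, the ranking at each step has the law used by Thompson sampling. Lewi et al.\ \cite{LKM} found the worst sequences and the order of the regret in that case, and we reuse their exchange argument for Theorem~\ref{thm:linear}(a). The algorithm of Theorem~\ref{thm:linear}(b) is a random playout in the sense of \cite{CS,RSS}.

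\paragraph{Comparison of Lower Bounds.}
The lower bound of \cite{Ailon13} concerns linear weights, and requires $T$ to exceed an unspecified function of $n$. Like those of \cite{KP,Paschos,BBS}, it uses independent, identically distributed choices. We do the same for $\rho_1$ and $\rho_3$, with estimates valid at all horizons. For $\rho_2$ we repeatedly halve the set of active items, a familiar device in the experts problem, and fit the lengths of the phases to $z$.

\section{Implications for Rank Aggregation}\label{sec:ra}

Suppose that nature reveals grades $s_t:V\to[0,1]$ with $\sum_us_t(u)\le k$, and that the loss is $\sum_uz(\sigma_t(u))s_t(u)$. We turn $s_t$ into a set by systematic sampling. Place consecutive half open intervals of lengths $s_t(u)$ on the line, draw $\zeta$ uniformly from $[0,1)$, and let $U_t$ consist of the items whose intervals meet $\zeta+\mathbb Z$. Then $|U_t|\le k$ and $\Pr[u\in U_t]=s_t(u)$.

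Feeding these sets to $\RC$ preserves its expected loss. The expected optimal loss on the sets is at most the optimal loss on the grades. This proves the following.

\begin{cor}
With graded feedback of total mass at most $k$ per step, $\RC$ with systematic sampling has regret at most $C\rho(z,k,T)$ for every nondecreasing $z$.
\end{cor}

In online rank aggregation nature reveals a ranking $\sigma'_t$. Take $s_t=1-\sigma'_t/n$, $k=\lfloor n/2\rfloor$ and $z(i)=ni$. Up to an additive constant the loss is $-\sum_u\sigma_t(u)\sigma'_t(u)$, the negated Spearman correlation. We thus recover the bound $O(n^3\sqrt T)$ of \cite{Ailon13} without knowledge of $T$. Other choices of $z$ and of the grades give bounds for position weighted correlations.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

The running times are obtained by keeping the scores in a balanced search tree.

For the regret, we first reduce to single choices. Replace each $U_t$ by its elements, presented one at a time in a fixed order, and use the same random increments. Raising the scores of other items can only move an item down the list, so no loss decreases. The final counts do not change. We may therefore assume that single items $u_1,\dots,u_Q$ are chosen, where
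\[
Q=\sum_uc(u)\le kT\qquad\text{and}\qquad\max_uc(u)\le T\ .
\]

Give each item $u$ an infinite sequence $\xi_{u,0},\xi_{u,1},\dots$ of independent exponentials and let $X_u(j)=-\xi_{u,0}+\xi_{u,1}+\dots+\xi_{u,j}$. The score of $u$ after $t$ choices is $w_t(u)=X_u(c_t(u))$. Ties have probability zero. Let $F_j$ and $f_j$ be the distribution function and density of $X_u(j)$. For $x>0$, let $P_u(x)$ be the number of indices $j$ with $0<X_u(j)\le x$. We omit $u$ in the first lemma.

\begin{lem}\label{lem:one}
The following hold for all $j\ge0$.
\begin{itemize}
\item[(i)] $F_j-F_{j+1}\le F_j/2$ and $f_j\le F_j$. For $x<0$, $f_j(x)=F_j(x)=2^{-j}e^x$.
\item[(ii)] For $x>0$, the variable $P(x)$ is Poisson with mean $x$, and
\[
xf_j(x)=\E\big[(x-P(x))\ind{X(j)>x}\big]=\E\big[(P(x)-x)\ind{X(j)\le x}\big]\ .
\]
\item[(iii)] If $x>0$ and $j\le x/2$, then $\Pr[X(j)>x]\le e^{-x/8}$.
\end{itemize}
\end{lem}
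\begin{proof}
(i) For $x\le0$ we have $F_j(x)=\E e^{x-\xi_1-\dots-\xi_j}=2^{-j}e^x$. In particular $F_1(0)=1/2$, so $F_1\ge F_0/2$ on all of $\R$. Convolving with $j$ exponentials gives $F_{j+1}\ge F_j/2$. Next,
\[
f_{j+1}(x)=\E\big[e^{X(j)-x}\ind{X(j)\le x}\big]=\Pr[X(j)\le x<X(j+1)]\ ,
\]
so $f_{j+1}=F_j-F_{j+1}\le F_{j+1}$. The inequality $f_0\le F_0$ is immediate.

(ii) Let $G$ be the first index with $X(G)>0$. By lack of memory, the points $X(G),X(G+1),\dots$ form a unit rate Poisson process on $(0,\infty)$, independent of $G$. Also $X(j)\le x$ if and only if $G+P(x)>j$. Thus
\[
F_j(x)=\sum_{p\ge0}e^{-x}\frac{x^p}{p!}\Pr[G+p>j]\ .
\]
Differentiation multiplies the $p$th term by $p/x-1$, which gives the second expression. The first follows because $\E[P(x)-x]=0$.

(iii) The event implies $P(x)\le x/2$, and we apply the Chernoff bound.
\end{proof}

\begin{lem}\label{lem:select}
Fix $x>0$, a set $W\subseteq V$ and an integer $1\le p\le|W|$, and let $L=\log(e|W|/p)$. For any random set $A\subseteq W$ with $|A|\le p$,
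\[
\E\sum_{v\in A}(x-P_v(x))\le p\sqrt{2xL}\ .
\]
If $x\ge L$, then also $\E\sum_{v\in A}(P_v(x)-x)\le2p\sqrt{xL}$.
\end{lem}
\begin{proof}
Suppose that $\E e^{\lambda Y_v}\le e^s$ for all $v\in W$, where $\lambda>0$ and $s\ge0$. Let $a=s+\log(|W|/p)\ge0$. Summing $\lambda Y_v\le a+e^{\lambda Y_v-a}$ over $A$ gives
\[
\lambda\,\E\sum_{v\in A}Y_v\le pa+|W|e^{s-a}=p(s+L)\ .
\]
Recall that $\log\E e^{\lambda(P_v(x)-x)}=x(e^\lambda-1-\lambda)$ for real $\lambda$. For $Y_v=x-P_v(x)$ we may thus take $\lambda=\sqrt{2L/x}$ and $s=x\lambda^2/2$. For $Y_v=P_v(x)-x$ we may take $\lambda=\sqrt{L/x}\le1$ and $s=x\lambda^2$.
\end{proof}

Fix a cutoff $m$ and put $r=n-m$. Call the $m$ items of highest score the \emph{leaders}. Let $D$ be the number of steps at which an item is \emph{displaced}, that is, stops being a leader. At most one item is displaced per step.

\begin{lem}\label{lem:displace}
We have $R_m\le\E D+\min\{m,\,r\log(n/r)\}$ and $R_m\le2rQ/n$.
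\end{lem}
\begin{proof}
Consider step $t$. Write $u=u_t$, and let $\theta$ be the $m$th largest score among the other items. As a function of $w(u)$, the sum $H_m(w)$ is $\max\{w(u),\theta\}$ plus a constant. Condition on $w_{t-1}$. If $u$ is a leader, the expected increase of $H_m$ is $1$. Otherwise it is $e^{w_{t-1}(u)-\theta}$, which is also the probability that $u$ displaces a leader. Denoting the number of misses by $M$ and summing over $t$,
\begin{equation}\label{eq:balance}
\E H_m(w_Q)-\E H_m(w_0)=Q-\E M+\E D\ .
\end{equation}
As $H_m$ is convex and $\E w_Q(u)=c(u)-1$, we have $\E H_m(w_Q)\ge H_m(c)-m$. With (\ref{eq:layers}) this gives $R_m\le\E D+m+\E H_m(w_0)$.

Clearly $H_m(w_0)\le0$. Moreover, $H_m(w_0)$ is $-\sum_u\xi_{u,0}$ plus the sum of the $r$ largest $\xi_{u,0}$. The latter sum is at most $ra+\sum_u(\xi_{u,0}-a)_+$, whose mean for $a=\log(n/r)$ is $r\log(n/r)+r$. Hence $m+\E H_m(w_0)\le r\log(n/r)$, and the first claim follows.

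For the second claim, condition at step $t$ only on the scores of the other items, and let $j=c_{t-1}(u)$. A miss has probability $F_j(\theta)$ and a displacement has probability $F_j(\theta)-F_{j+1}(\theta)$. So $\E D\le\E M/2$ by Lemma~\ref{lem:one}(i). The left side of (\ref{eq:balance}) is at least the expected total increment of the initial leaders. These form a uniformly random $m$-set independent of the increments, so that expectation is $mQ/n$. Therefore $\E M\le2rQ/n$, and $R_m\le\E M$.
\end{proof}

We now count displacements along the score axis. For $x\in\R$ and $v\in V$, let $\tau_v(x)$ be the first $t\in\{0,\dots,Q\}$ at which at least $m$ items other than $v$ have $w_t>x$, and $\infty$ if there is none. Split the items with $1\le\tau_v(x)\le Q$ in two. Those with $w_{\tau_v(x)}(v)>x$ form $A(x)$, and the rest form $A'(x)$. Since scores never decrease,
\begin{itemize}
\item every $v\in A(x)$ has $w_Q(v)>x$, and
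\item $A'(x)$ is empty unless at least $m$ items have $w_Q>x$.
\end{itemize}

\begin{lem}\label{lem:density}
We have $|A(x)|\le m$, $|A'(x)|\le r$ and $\E D=\int_\R\delta(x)\,dx$, where
\begin{equation}\label{eq:delta}
\delta(x)=\sum_{v\in V}\sum_{t=1}^Q\Pr[\tau_v(x)=t]\,f_{c_t(v)}(x)\ .
\end{equation}
Furthermore $\delta(x)\le\E|A'(x)|$, $\int_{-\infty}^0\delta(x)\,dx\le2m$, and for $x>0$,
\begin{equation}\label{eq:two}
\delta(x)=\frac1x\,\E\sum_{v\in A(x)}(x-P_v(x))=\frac1x\,\E\sum_{v\in A'(x)}(P_v(x)-x)\ .
\end{equation}
\end{lem}
\begin{proof}
List the items in the order in which their scores pass $x$. Those that start above $x$ come first, and those that never pass it come last. If $v\in A(x)$, then at step $\tau_v(x)$ another item passes $x$, and just before that step $v$ and exactly $m-1$ others are above $x$. So $v$ is among the first $m$ in the list. If $v\in A'(x)$, at least $m$ items precede it. This proves the bounds on the sizes.

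Let $\theta^v_t$ be the $m$th largest value of $w_t$ on $V\setminus\{v\}$. Item $v$ is displaced at step $t$ if and only if $\theta^v_{t-1}\le w_t(v)<\theta^v_t$. (If $u_t=v$, this interval is empty.) The sequence $\theta^v$ is independent of $X_v$, the density of $w_t(v)$ is $f_{c_t(v)}$, and $\theta^v_{t-1}\le x<\theta^v_t$ is the event $\tau_v(x)=t$. So the integral of the $(v,t)$ term of (\ref{eq:delta}) is the probability that $v$ is displaced at step $t$. Summing gives $\E D=\int\delta$.

The time $\tau_v(x)$ is independent of $X_v$. Hence replacing $f$ by $F$ in (\ref{eq:delta}) yields $\E|A'(x)|$, and replacing it by $1-F$ yields $\E|A(x)|$. The first fact and $f_j\le F_j$ give $\delta(x)\le\E|A'(x)|$. By the same independence, substituting Lemma~\ref{lem:one}(ii) in (\ref{eq:delta}) gives (\ref{eq:two}).

Finally, the terms with $c_t(v)=0$ count displacements of items not yet chosen. Such an item must be an initial leader, and it is displaced at most once before it is chosen. These terms integrate to at most $m$. For $j\ge1$ and $x<0$ we have $f_j(x)\le e^x/2\le e^x(1-F_j(x))$. The other terms thus sum to at most $e^x\,\E|A(x)|\le me^x$, whose integral over $x<0$ is $m$.
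\end{proof}

For $x>0$ let $W(x)=\{v:c(v)>x/2\}$ and $\nu(x)=|W(x)|$. Then $\nu(x)\le2kT/x$, and $\nu(x)\ge i$ if and only if $x<2c_{(i)}$. Define
\[
\gamma_i=\int_0^{2c_{(i)}}\sqrt{\frac2x\log\frac{e\nu(x)}{i}}\;dx\ .
\]

\begin{lem}\label{lem:top}
For $m\le N$ we have $R_m\le11m+8m\log(kT/m)+\sum_{i\le m}\gamma_i$.
\end{lem}
\begin{proof}
Let $x>0$ and use the first expression in (\ref{eq:two}). An item of $A(x)$ contributes at most $1$. It must also have been chosen, and at most $kT$ items are ever chosen. By Lemma~\ref{lem:one}(iii), the items outside $W(x)$ contribute at most
\[
\E|A(x)\setminus W(x)|\le\min\{m,\,kTe^{-x/8}\}\ ,
\]
which integrates to $8m+8m\log(kT/m)$. If $W(x)$ is nonempty, let $p=\min\{m,\nu(x)\}$. By Lemma~\ref{lem:select}, the items of $W(x)$ contribute at most
\[
p\sqrt{\frac2x\log\frac{e\nu(x)}{p}}\le\sum_{i\le p}\sqrt{\frac2x\log\frac{e\nu(x)}{i}}\ ,
\]
which integrates to $\sum_{i\le m}\gamma_i$. Negative $x$ add at most $2m$, and Lemma~\ref{lem:displace} adds $m$.
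\end{proof}

It remains to bound the sum in (\ref{eq:layers}) over three ranges of $m$.

\paragraph{Bounding the cutoffs $m<k$.}
Let $L=\log(ek/m)$. If $T\le L$, then $R_m\le H_m(c)\le mT=m\psi(T,L)$. Suppose $T>L$. From $c_{(i)}\le T$, $\nu(x)\le2kT/x$ and the substitution $x=2Ty$, we get for $i\le m$
\[
\gamma_i\le2\sqrt T\int_0^1\sqrt{\frac{\log(ek/i)+\log(1/y)}{y}}\;dy\lesssim\sqrt{T\log(ek/i)}\ .
\]
By (\ref{eq:avg}) and concavity, $\sum_{i\le m}\gamma_i\lesssim m\sqrt{TL}$. Also $\log(kT/m)\le L+\log T\le2\sqrt{TL}$. So Lemma~\ref{lem:top} gives $R_m\lesssim m\psi(T,L)$, and $\sum_{m<k}d_mR_m\lesssim\rho_1$.

\paragraph{Bounding the cutoffs $k\le m\le N$.}
For $i\le\nu$ we have $\sqrt{\log(e\nu/i)}\le\log(e\nu/i)\le1+\sum_{l=i}^\nu1/l$. Since $\int_0^{2a}\sqrt{2/x}\,dx=4\sqrt a$, it follows that
\[
\gamma_i\le4\sqrt{c_{(i)}}+4\sum_{l\ge i}\frac{\sqrt{c_{(l)}}}{l}\ .
\]
The dual form of Hardy's inequality \cite{HLP} states that $\sum_i(\sum_{l\ge i}y_l/l)^2\le4\sum_ly_l^2$ for nonnegative $y_l$. Hence $\|\gamma\|_2\le12\sqrt Q$.

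Put $\beta_i=11+8\log(kT/i)+\gamma_i$ for $i\le N$. We have
\[
\sum_{i\le kT}\log^2(ekT/i)\le kT\int_0^1\log^2(e/y)\,dy=5kT\ ,
\]
so $\|\beta\|_2\lesssim\sqrt{kT}$. Lemma~\ref{lem:top} gives $R_m\le\sum_{i\le m}\beta_i$. Exchanging sums and applying Cauchy--Schwarz,
\[
\sum_{m=k}^Nd_mR_m\le\sum_{i\le N}\beta_i\,g_{\max\{i,k\}}\lesssim\rho_2\ .
\]

\paragraph{Bounding the cutoffs $m>N$.}
Let $\mu=kT/n$ and $L=\log(en/r)$. If $\mu\le L$, Lemma~\ref{lem:displace} gives $R_m\le2r\mu=2r\psi(\mu,L)$. Suppose $\mu>L$. Then $kT>n$, so $N=\lfloor n/2\rfloor$ and $m>n/2$. We split $\int\delta$ in four parts.
\begin{itemize}
\item For $x<0$ we have $\delta(x)\le\min\{r,ne^x\}$, by Lemmas~\ref{lem:density} and~\ref{lem:one}(i). The integral is at most $rL$.
\item For $0<x<L$ we have $\delta(x)\le r$. The integral is at most $rL$.
\item For $L\le x\le8\mu$, the second expression in (\ref{eq:two}) and Lemma~\ref{lem:select} give $\delta(x)\le2r\sqrt{L/x}$. The integral is at most $4r\sqrt{8\mu L}$.
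\item For $x>8\mu$ we have $\nu(x)<n/4$. If $A'(x)$ is nonempty, more than $n/4$ items outside $W(x)$ finish above $x$. By Lemma~\ref{lem:one}(iii) and Markov's inequality this has probability at most $4e^{-x/8}$. So $\delta(x)\le4re^{-x/8}$, and the integral is at most $32r$.
\end{itemize}
Lemma~\ref{lem:displace} now gives $R_m\lesssim r\sqrt{\mu L}=r\psi(\mu,L)$. Therefore $\sum_{m>N}d_mR_m\lesssim\rho_3$.

Adding the three ranges and using Lemma~\ref{lem:rho} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

By Lemma~\ref{lem:rho} it suffices to give, for each of $\rho_1,\rho_2,\rho_3$, a random sequence on which every algorithm has mean regret of at least that order. We first need two estimates that hold at every horizon.

\begin{lem}\label{lem:binomial}
Let $Y\sim\Bin(T,p)$ with $0<p\le1/2$, and let $\mu=Tp$. For every $L\ge1$,
\[
\Pr\big[Y\le\mu-\psi(\mu,L)/400\big]\ge e^{-L}/80\ .
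\]
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{eq:base}
\Pr[Y\le\mu-\psi(\mu,1)/80]\ge1/80\ .
\end{equation}
If $\mu\le1$, then $\Pr[Y=0]\ge4^{-\mu}\ge1/4$. Otherwise $Z=\mu-Y$ has variance $s^2\ge\mu/2>1/2$, and $\E Z^4\le3s^4+s^2\le5s^4$. By H\"older's inequality $\E|Z|\ge s^3/(\E Z^4)^{1/2}\ge s/\sqrt5$, so $\E Z_+\ge s/(2\sqrt5)$. The Paley--Zygmund inequality for $Z_+$ gives $\Pr[Z\ge s/(4\sqrt5)]\ge1/80$, which implies (\ref{eq:base}).

Now let $b=\min\{T,\lceil L/5\rceil\}$, and split the trials into $b$ blocks of at least $T/(2b)$ trials each. Apply (\ref{eq:base}) to every block. With probability at least $80^{-b}\ge e^{-L}/80$,
\[
\mu-Y\ge\frac b{80}\,\psi\Big(\frac{\mu}{2b},1\Big)\ge\frac{\psi(\mu,b)}{160}\ .
\]
If $b=T$ then $\psi(\mu,b)=\mu$, and otherwise $b\ge L/5$. In both cases $\psi(\mu,b)\ge\psi(\mu,L)/\sqrt5$, and $160\sqrt5<400$.
\end{proof}

\begin{lem}\label{lem:uniform}
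Draw $T$ independent uniform $k$-subsets of a set of $\nu\ge2k$ items. Let $c$ be their counts, $\mu=kT/\nu$ and $\Delta_m=H_m(c)-m\mu$. Then $\Delta_m\ge0$ for $0\le m\le\nu$, and
\[
\E\Delta_{\nu-r}\gtrsim r\,\psi(\mu,\log(e\nu/r))\qquad\text{for }1\le r\le2\nu/3\ .
\]
\end{lem}
\begin{proof}
The sequence $\Delta_m$ is concave and vanishes at $0$ and at $\nu$, so it is nonnegative. Note that $\Delta_{\nu-r}$ is the sum of the $r$ largest values of $\mu-c(u)$.

Let $a=\psi(\mu,\log(e\nu/r))/400$, and let $Z$ count the items with $c(u)\le\mu-a$. By Lemma~\ref{lem:binomial}, $\E Z\ge r/(80e)$. Given $c(u)=j$, the count of another item is the sum of independent $\Bin(j,\frac{k-1}{\nu-1})$ and $\Bin(T-j,\frac k{\nu-1})$ variables, which decreases stochastically in $j$. So the events counted by $Z$ have pairwise nonpositive correlation, and $\E Z^2\le(\E Z)^2+\E Z$.

Put $r'=\min\{Z,r\}$. By concavity,
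\[
\Delta_{\nu-r}\ge\frac{\nu-r}{\nu-r'}\,\Delta_{\nu-r'}\ge\frac{ar'}3\ .
\]
Finally, by Cauchy--Schwarz,
\[
\E r'\ge\E\frac{rZ}{Z+r}\ge\frac{r(\E Z)^2}{\E[Z(Z+r)]}\ge\frac{r\,\E Z}{\E Z+1+r}\gtrsim r\ .\qedhere
\]
\end{proof}

In each construction below, given the past, $U_t$ is a uniform $k$-subset of an active set of some size $\nu$. Whatever the algorithm does, its expected number of hits at cutoff $m$ in that step is at most $k\min\{m,\nu\}/\nu$. We write $\bar R_m$ and $\bar R_z$ for the regrets averaged over the sequence.

\paragraph{Forcing $\rho_1$.}
Use one active set of size $2k$ throughout. Then $\bar R_m\ge\E\Delta_m\ge0$ for $m\le2k$, and $\bar R_m\ge0$ for larger $m$. Complementing all subsets within the active set shows that $\Delta_m$ and $\Delta_{2k-m}$ have the same law. For $m<k$, Lemma~\ref{lem:uniform} thus gives $\bar R_m\gtrsim m\psi(T/2,\log(2ek/m))$. By (\ref{eq:layers}), $\bar R_z\gtrsim\rho_1$.

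\paragraph{Forcing $\rho_3$.}
Use the active set $V$, so that $\bar R_m\ge\E\Delta_m\ge0$ for all $m$. Let $m>N$ and $r=n-m$. If $m>n/2$, Lemma~\ref{lem:uniform} applies. Otherwise $m>kT$, the $r$ smallest counts are zero, and $\Delta_m=rkT/n$. In both cases $\bar R_m\gtrsim r\psi(kT/n,\log(en/r))$. Hence $\bar R_z\gtrsim\rho_3$.

\paragraph{Forcing $\rho_2$.}
Let $\nu_l=\lfloor N2^{1-l}\rfloor$ and $\Lambda=\lfloor\log_2(N/k)\rfloor$. Then $\nu_{l+1}=\lfloor\nu_l/2\rfloor$, $\nu_\Lambda\ge2k$ and $\nu_{\Lambda+2}<k$. For $0\le l\le\Lambda$ put
\[
I_l=\{m\ge k:\ \nu_{l+2}<m\le\nu_{l+1}\}\ ,\qquad a_l=\sqrt{N2^{-l}}\sum_{m\in I_l}d_m\ .
\]
The sets $I_l$ partition $\{k,\dots,N\}$. At most $N2^{-l}$ indices $i$ have $\max\{i,k\}\in I_l$, and for them $g_{\max\{i,k\}}\le\sum_{j\le l}a_j/\sqrt{N2^{-j}}$. By Young's convolution inequality,
\begin{equation}\label{eq:young}
\sum_{i\le N}g_{\max\{i,k\}}^2\le\sum_l\Big(\sum_{j\le l}2^{-(l-j)/2}a_j\Big)^2\lesssim\|a\|_2^2\ .
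\end{equation}
In particular we may assume $a\neq0$.

We divide the horizon into phases $l=0,\dots,\Lambda$. Let
\[
\lambda_l=\frac{a_l^2}{2\|a\|_2^2}+2^{-l-2}\ ,
\]
so that $\sum_l\lambda_l\le1$. As $N\le kT$, we have $\Lambda+1\le1+\log_2T\le T$. We can therefore choose integers $T_l\ge1+\lfloor\lambda_l(T-\Lambda-1)\rfloor$ with sum $T$. They satisfy $T_l\ge\lambda_lT/4$. This is clear for $T\le4$, and for $T\ge4$ it follows from $T-1-\log_2T\ge T/4$. Consequently
\begin{equation}\label{eq:phases}
T_l\ge\frac{Ta_l^2}{8\|a\|_2^2}\qquad\text{and}\qquad\mu_l:=\frac{kT_l}{\nu_l}\ge\frac{kT}{32N}\ge\frac1{32}\ .
\end{equation}

We build the sequence together with a ranking $\sigma^\circ$. Let $W_0$ be any set of $2N$ items, and give the items outside $W_0$ the last positions of $\sigma^\circ$. Phase $l$ lasts $T_l$ steps and has an active set $W_l$ of size $\nu_l$. At its end, sort $W_l$ in decreasing order of the counts \emph{within that phase}, breaking ties uniformly at random. The first $\nu_{l+1}$ items form $W_{l+1}$. The others receive, in this order, positions $\nu_{l+1}+1,\dots,\nu_l$ of $\sigma^\circ$. The items of $W_{\Lambda+1}$ receive the first positions in uniformly random order.

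Let $\eta_{l,m}$ be the expected number of hits of $\sigma^\circ$ at cutoff $m$ during phase $l$, minus $\min\{m,\nu_l\}\mu_l$. Then $\bar R_m\ge\sum_l\eta_{l,m}$. Write $\Delta^l$ for the variables of Lemma~\ref{lem:uniform} in phase $l$. There are three cases.
\begin{itemize}
\item If $m\ge\nu_l$, all choices of the phase are hits of $\sigma^\circ$, and $\eta_{l,m}=0$.
\item If $\nu_{l+1}<m<\nu_l$, then $\eta_{l,m}=\E\Delta^l_m\ge0$.
\item If $m\le\nu_{l+1}$, condition on everything up to the end of phase $l$. The rest of the construction treats the items of $W_{l+1}$ symmetrically, so the first $m$ items of $\sigma^\circ$ are a uniform $m$-subset of $W_{l+1}$. Lemma~\ref{lem:uniform} with $r=\lceil\nu_l/2\rceil\le2\nu_l/3$, together with (\ref{eq:phases}), gives
\[
\eta_{l,m}=\frac m{\nu_{l+1}}\,\E\Delta^l_{\nu_{l+1}}\gtrsim m\,\psi(\mu_l,1)\gtrsim m\sqrt{\mu_l}\ .
\]
\end{itemize}
So every $\bar R_m$ is nonnegative. For $m\in I_l$ we have $m>N2^{-l-1}$, and hence $\bar R_m\gtrsim\sqrt{N2^{-l}kT_l}$. By (\ref{eq:layers}), (\ref{eq:phases}) and (\ref{eq:young}),
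\[
\bar R_z\gtrsim\sum_la_l\sqrt{kT_l}\gtrsim\sqrt{kT}\,\|a\|_2\gtrsim\rho_2\ .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

\paragraph{Part (a).}
Reduce to single choices as in Section~\ref{sec:upper}. Following \cite{Ailon13}, we split the regret over pairs. A pair $\{u,v\}$ pays $1$ whenever one of its items is chosen while ranked below the other. The best ranking pays $b=\min\{c(u),c(v)\}$ for this pair.

Suppose that $u$ is chosen when the counts of $u$ and $v$ are $i$ and $j$. The pair pays with probability $p(i,j)=\Pr[X_u(i)<X_v(j)]$. After the two initial variables are moved to opposite sides, this event compares a sum of $i+1$ exponentials with an independent sum of $j+1$. Merging the two Poisson processes shows that $p(i,j)=\Pr[Y_j>i]$, where $Y_j$ is the number of heads before the $(j+1)$th tail of a fair coin:
\[
\Pr[Y_j=y]=\binom{y+j}{j}2^{-y-j-1}\ .
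\]
From counts $(i,j)$, choosing $u$ and then $v$ costs
\[
p(i,j)+1-p(i+1,j)=1+\binom{i+j+1}{j}2^{-i-j-2}\ .
\]
The opposite order replaces the binomial coefficient by $\binom{i+j+1}{i}$, which is larger when $i>j$.

Thus, as in \cite{LKM}, if a choice of the item with the strictly larger count is followed by a choice of the other, swapping the two increases the cost. Repeating this, we reach a sequence of $b$ blocks $uv$ or $vu$, followed by a run of one item.

Let $\omega_b=(2b+1)\kappa_b$. For $b\ge1$ we have $\omega_{b-1}=2b\kappa_b$, and so $\omega_b=\sum_{j=0}^b\kappa_j$. The block starting at counts $(j,j)$ costs $1+\kappa_{j+1}/2$. The $b$ blocks therefore cost $b+(\omega_b-1)/2$.

The final run costs at most
\[
\sum_{i\ge b}p(i,b)=\tfrac12+\E(Y_b-b-1)_+\ .
\]
The numbers $\alpha_y=\Pr[Y_b=y]$ satisfy $(y-b-1)\alpha_y=2y\alpha_y-2(y+1)\alpha_{y+1}$. The expectation thus telescopes to $2(b+1)\alpha_{b+1}=\omega_b/2$. In total, the regret of the pair is at most $\omega_b$.

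Next, $\omega_b^2-\omega_{b-1}^2=(4b+1)\kappa_b^2$. This sequence increases, because $(4b+5)(2b+1)^2=(4b+1)(2b+2)^2+1$, and by Wallis' formula it tends to $4/\pi$. Hence
\begin{equation}\label{eq:wallis}
(4b+1)\kappa_b^2\le4/\pi\qquad\text{and}\qquad\omega_b^2\le1+4b/\pi\ .
\end{equation}
Summing over pairs proves the first inequality. The values of $b$ add up to $\OPT$, so by concavity the sum is at most
\[
\binom n2\sqrt{1+\frac{4\OPT}{\pi\binom n2}}\ .
\]
This gives the second inequality. It also gives the third, since $\OPT\le(n-1)kT/2$.

\paragraph{Part (b).}
Define
\[
\Phi_t=\frac14\sum_{u,v\in V}\E\big|c_t(u)+B_u-c_t(v)-B'_v\big|\ ,
\]
where all $B_u,B'_v$ are independent $\Bin(T-t,1/2)$ variables. The sum runs over ordered pairs and includes $u=v$. Then
\begin{gather*}
\Phi_0=\frac{n^2}4\,\E|\Bin(2T,1/2)-T|=\frac{n^2}4T\kappa_T\ ,\\
\Phi_T=\sum_i\Big(\frac{n+1}2-i\Big)c_{(i)}\ .
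\end{gather*}

Fix $t\ge1$. Let $Y_u=c_{t-1}(u)+B_u$ be the scores used at step $t$, and let $Y'$ be an independent copy of $Y$. For $y\in[0,1]^V$ and $j\in\mathbb Z$ put
\begin{gather*}
h_j(y)=\sum_u\big(\Pr[Y_u\ge j]+y_u\Pr[Y_u=j-1]\big)\ ,\\
\phi(y)=\frac12\sum_jh_j(y)\big(n-h_j(y)\big)\ .
\end{gather*}
Only finitely many terms of the last sum are nonzero. Each $h_j$ is affine, so $\phi$ is concave. The identity $|a-b|=\sum_j(\ind{a\ge j>b}+\ind{b\ge j>a})$ for integers shows that $\phi$ equals $\Phi_t$ at the indicator of $U_t$, and equals $\Phi_{t-1}$ at $(\frac12,\dots,\frac12)$. At the latter point,
\[
\frac{\partial\phi}{\partial y_u}=\frac n2-\sum_v\Big(\Pr[Y'_v>Y_u]+\frac12\Pr[Y'_v=Y_u]\Big)=\frac{n+1}2-\E\sigma_t(u)\ ,
\]
because the term $v=u$ equals $1/2$ and the others add up to $\E\sigma_t(u)-1$. These derivatives sum to zero over $u$. Concavity therefore gives
\[
\Phi_t-\Phi_{t-1}\le\sum_{u\in U_t}\Big(\frac{n+1}2-\E\sigma_t(u)\Big)\ .
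\]
Summing over $t$ and using the value of $\Phi_T$ yields $R_z\le\Phi_0$. By (\ref{eq:wallis}), $T\kappa_T\le\sqrt{T/\pi}$.

For the lower bound, let the $U_t$ be independent uniformly random subsets of $V$. For any algorithm, $\sum_{u\in U_t}(\frac{n+1}2-\sigma_t(u))$ has mean zero. Its mean regret is therefore $\E\Phi_T=\frac{n(n-1)}4T\kappa_T$. \qed

\section{Sharp Constants, Other Feedback and Future Work}

We have not optimized the constants of Theorems~\ref{thm:main} and~\ref{thm:lower}. The potential used for Theorem~\ref{thm:linear}(b) relies on each item being chosen with probability $1/2$, since only then does its derivative split ties evenly.

\begin{prob}
What is the leading constant of the minimax regret for linear weights when $k=o(n)$? How much larger must it be for an algorithm that is also of optimal order for all other weights?
\end{prob}

Our upper bound depends on the sequence only through its final counts, while our lower bound concerns the worst counts allowed by $k$ and $T$.

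\begin{prob}
Suppose that nature must respect a given upper bound on each sorted count $c_{(i)}$. What is the minimax regret, and can one algorithm attain it for all such bounds and all $z$?
\end{prob}

\begin{thebibliography}{99}

\bibitem{Ailon13} N.~Ailon. Online ranking: discrete choice, Spearman correlation and other feedback. arXiv:1308.6797, 2013.

\bibitem{Ailon14} N.~Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. In \emph{AISTATS}, PMLR 33:29--37, 2014.

\bibitem{BBS} R.~Bhattacharjee, S.~Banerjee and A.~Sinha. Fundamental limits of online network-caching. arXiv:2003.14085, 2020.

\bibitem{CN} D.~Carra and G.~Neglia. An online gradient-based caching policy with logarithmic complexity and regret guarantees. arXiv:2405.01263, 2024.

\bibitem{CS} N.~Cesa-Bianchi and O.~Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

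\bibitem{DLN} L.~Devroye, G.~Lugosi and G.~Neu. Prediction by random-walk perturbation. In \emph{COLT}, 2013.

\bibitem{EKW} T.~van Erven, W.~Kot{\l}owski and M.~K.~Warmuth. Follow the leader with dropout perturbations. In \emph{COLT}, PMLR 35:949--974, 2014.

\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}, Chapter IX. Cambridge University Press, second edition, 1952.

\bibitem{HW} D.~P.~Helmbold and M.~K.~Warmuth. Learning permutations with exponential weights. \emph{JMLR}, 10:1705--1736, 2009.

\bibitem{JK} K.~J\"arvelin and J.~Kek\"al\"ainen. Cumulated gain-based evaluation of IR techniques. \emph{ACM Trans.\ Inf.\ Syst.}, 20(4):422--446, 2002.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.\ Comput.\ Syst.\ Sci.}, 71(3):291--307, 2005.

\bibitem{KP} J.~Kwon and V.~Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. \emph{JMLR}, 17, 2016. arXiv:1511.08405.

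\bibitem{LKM} Y.~Lewi, H.~Kaplan and Y.~Mansour. Thompson sampling for adversarial bit prediction. In \emph{ALT}, 2020. arXiv:1906.09059.

\bibitem{LW} C.~H.~Lim and S.~J.~Wright. Efficient Bregman projections onto the permutahedron and related polytopes. In \emph{AISTATS}, 2016.

\bibitem{Paschos} G.~S.~Paschos, A.~Destounis, L.~Vigneri and G.~Iosifidis. Learning to cache with no regrets. In \emph{INFOCOM}, 2019. arXiv:1904.09849.

\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

\bibitem{Rubin} D.~B.~Rubin. The Bayesian bootstrap. \emph{Ann.\ Statist.}, 9(1):130--134, 1981.

\bibitem{SNI} T.~Si~Salem, G.~Neglia and S.~Ioannidis. No-regret caching via online mirror descent. arXiv:2101.12588, 2021.

\bibitem{Suehiro} D.~Suehiro, K.~Hatano, S.~Kijima, E.~Takimoto and K.~Nagano. Online prediction under submodular constraints. In \emph{ALT}, 2012.

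\bibitem{Yasutake} S.~Yasutake, K.~Hatano, S.~Kijima, E.~Takimoto and M.~Takeda. Online linear optimization over permutations. In \emph{ISAAC}, 2011.

\bibitem{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
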